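\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\textbf{A Square-Root Barrier for Multilevel Score Estimation\\[0.2cm] in Continuous-Time State Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the multilevel particle estimator of the score function that Beskos, Crisan, Jasra, Kantas and Ruzayqat built from diffusion bridges. For a constant diffusion coefficient they conjectured that a level with step $\Delta$ and $N$ particles has variance $\mathcal{O}(\Delta/N)$, so that a mean square error $\epsilon^2$ costs $\mathcal{O}(\epsilon^{-4})$. We disprove this and find the true order. We assume a constant diffusion coefficient, other coefficients in $C_b^2$, a Brownian auxiliary process, a fixed horizon $T\ge2$, mild non-degeneracy, and more than a fixed number of particles per level. For fixed $N$, no coupling of the resampling indices gives variance $o(\Delta^{1/2})$. This remains so for any strongly convergent discretization with a polynomial rate that sees the driving noise only on the grid. For the Euler scheme with maximal couplings, the variance has exact order $\Delta^{1/2}/N$ when $N\ge\Delta^{-1/2}$, and the optimal cost with one run per level has exact order $\epsilon^{-4}|\log\epsilon|^3$. With Wasserstein resampling in dimension one, that cost is at least of order $\epsilon^{-5}$. For the associated multilevel filters with maximal resampling it is at least of order $\epsilon^{-5/2}$.\\
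\noindent\textbf{Keywords}: Score Function, Multilevel Monte Carlo, Coupled Particle Filter, Lower Bounds.\\
\noindent\textbf{AMS subject classifications}: 65C05, 65C35, 60G35, 60H35
\end{abstract}

\section{Introduction}

We consider the cost of estimating the score function, that is, the gradient of the log-likelihood, for a diffusion observed continuously in white noise. A particle method for this problem has a time step $\Delta_l=2^{-l}$ and a number of particles $N$. Multilevel Monte Carlo \cite{giles} writes the target as a sum of differences between consecutive levels, and estimates each difference with two coupled particle systems. Its efficiency depends on the largest $\beta$ for which that estimate has variance $\mathcal{O}(\Delta_l^\beta/N)$.

Suppose that the diffusion coefficient $\sigma$ is constant. The Euler scheme then has strong order one, and for discrete-time observations the analysis of \cite{mlpf} gives $\beta=1$. The same value has been expected for continuous-time observations. Jasra, Yu and Heng \cite[Section 4]{jyh} state this expectation for the filter. Beskos, Crisan, Jasra, Kantas and Ruzayqat \cite{bcjkr} introduce a multilevel score estimator based on diffusion bridges. In their Section 4.5 they announce, under assumptions left to later work, the mean square error (MSE) bound
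\begin{equation}\label{eq:conj}
\mathrm{MSE}\le C\Big(\sum_{l=l_*-1}^L\frac{\Delta_l^{\beta}}{N_l}+\Delta_L\Big),\qquad \beta=1\text{ if $\sigma$ is constant}.
\end{equation}
They deduce that an MSE of $\epsilon^2$ costs $\mathcal{O}(\epsilon^{-4})$, and they describe these statements as conjectures.

We show that $\beta=1$ fails. The log-weight of a particle contains $\int h(X_t)^*dY_t$, and hence an iterated integral of the signal noise against the data. As in the lower bound of Clark and Cameron \cite{cc}, the values of the noise on a grid determine this integral only up to an error of order $\Delta_l^{1/2}$. This is so even when $\sigma$ is constant and the whole path $Y$ is known.

That observation does not by itself bound the variance. The error averages out in the filter, whose discretization has order one \cite{picard}. The user may also choose the coupling, and the Wasserstein coupling of \cite{wasser} was designed to avoid the loss of rate caused by resampling. The central limit theorems of \cite{wasser,clt} let $N\to\infty$ at a fixed level, whereas a multilevel method uses few particles on its fine levels. We therefore bound the variance from below at finite $N$, by projecting the estimator on a single resampling index.

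The closest earlier lower bound that we know is due to Beh, Del Moral and Jasra \cite[Section 4.3]{beh}. In a different filtering model they show that maximally coupled resampling forces $\beta\le1$ for large $N$. That is compatible with \eqref{eq:conj} and concerns one coupling.

\subsection{Contributions and Organization}

All results concern a constant $\sigma$, coefficients in $C_b^2$, a fixed horizon $T\ge2$, and the Brownian auxiliary process that \cite[Section 5.2]{bcjkr} uses for constant $\sigma$. The lower bounds also need the non-degeneracy conditions of Section \ref{sec:prelim} and $N\ge N_\circ$, where $N_\circ$ does not depend on the level.
\begin{itemize}
\item We prove that $\beta\le1/2$ for every coupling and for every discretization in the class of grid schemes defined in Section \ref{sec:bridge} (Theorem \ref{thm:any}).
\item For the Euler scheme with maximal couplings we prove matching bounds of order $\Delta_l^{1/2}/N$, the upper one for $N\ge\Delta_l^{-1/2}$. The optimal cost of the estimator of \cite{bcjkr} is then of exact order $\epsilon^{-4}|\log\epsilon|^3$ (Theorems \ref{thm:lower}--\ref{thm:cost}).
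\item For the score in dimension one, Wasserstein resampling leaves a variance of order $1/N$ once $N\ge\Delta_l^{-1}$. The cost is then at least of order $\epsilon^{-5}$.
\item For filtering with maximal resampling, the coupled filters of \cite{bcjkr} and \cite{jyh} both cost at least order $\epsilon^{-5/2}$. The value $\beta=1$ would have given $\epsilon^{-2}|\log\epsilon|^2$.
\end{itemize}
Section \ref{sec:problem} defines the model and the algorithms. Section \ref{sec:results} states and discusses the results. The proofs are in the appendices.

\subsection{Notation}

The transpose is denoted by $^*$, and $|\cdot|$ is the Euclidean or Frobenius norm. Functions in $C_b^2$ are bounded and have bounded continuous derivatives up to order two. We write $\mathsf n_t$ for the density of $\mathcal N(0,tI)$ and $\mathbb W$ for Wiener measure on $[0,1]$. Constants $c,C$ may depend on the model and on $T$, but not on $l$ or $N$ unless we say so.

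The norm $\|\cdot\|_r$ is that of $L^r(\Pb)$, with $\Pb$ defined below. For random variables, $R=\bO(a)$ means that $\|R\|_r\le C_ra$ for every finite $r$. We call $R$ \emph{tame} if $R=\bO(1)$. Products, averages and conditional expectations of tame variables are tame.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}\label{sec:prelim}

Let $V^1,V^2$ be independent Brownian motions under $\mathbb P$, and let
\[
dX_t=b_\theta(X_t)dt+\sigma dV^1_t,\qquad dY_t=h_\theta(X_t)dt+dV^2_t,
\]
with $X_0=x_*\in\mathbb R^d$ and $Y_0=0$. Fix an integer $T\ge2$ and put $\Y=\sigma(Y_t:t\le T)$. We fix $\theta$ and drop it from the notation. A dot denotes the derivative in one coordinate of $\theta$.
\begin{itemize}
\item[(\textbf{H1})] $\sigma$ is a constant invertible matrix, and $b,h,\dot b,\dot h\in C_b^2$.
\end{itemize}
The change of variable $x\mapsto\sigma^{-1}(x-x_*)$ does not alter the law of any estimator below. We therefore take $\sigma=I$ and $x_*=0$. Put
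\[
\lambda_t=\int_0^t\dot b(X_s)^*\big(dX_s-b(X_s)ds\big)+\int_0^t\dot h(X_s)^*\big(dY_s-h(X_s)ds\big).
\]
The target is $S=\E[\lambda\,|\,\Y]$. In the \emph{score case} $\lambda=\lambda_T$, and $S$ is a coordinate of the score \cite{campillo}. In the \emph{filter case} $\lambda=\varphi(X_T)$, with $\varphi$ bounded and Lipschitz. The lower bounds use the following conditions; the second is needed only for the cost.
\begin{itemize}
\item[(\textbf{H2})] $\nabla h\ne0$ Lebesgue-a.e. In the score case, $\lambda_1$ is not a.s.\ a function of $(X_1,Y)$. In the filter case, $\varphi$ is not constant.
\item[(\textbf{H3})] $S$ is not a.s.\ an affine function of $Y_T$.
\end{itemize}

Let $\Pb$ be the equivalent measure under which $X$ has the same law and $Y$ is an independent Brownian motion. The density $d\mathbb P/d\Pb$ is $Z=\exp\{\int_0^Th(X_t)^*dY_t-\frac12\int_0^T|h(X_t)|^2dt\}$. The likelihood $\gamma=\Eb[Z|\Y]$ and its inverse are tame. Given $Y$, an algorithm has the same law under both measures.

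\begin{rem}
The condition on $\lambda_1$ holds whenever $\dot h$ is not constant. Under $\Pb$, take two signal paths that are conditionally independent given $X_1$. Given both paths, their values of $\lambda_1$ differ by a Gaussian variable of variance $\int_0^1|\dot h(X_t)-\dot h(\widetilde X_t)|^2dt$. This variance is positive with positive probability.

All three conditions hold for $d=1$, $b=0$, $h_\theta=\theta\cos$ and $\theta\ne0$. To check (H3), suppose that $S=\alpha Y_T+\alpha'$. Differentiating $\operatorname{Cov}(S,Y_t)$ in $t$ gives
\[
e^{-t/2}=\alpha\Big(1+\theta^2\int_0^T\operatorname{Cov}(\cos X_t,\cos X_s)ds\Big).
\]
Taking $t=0$ gives $\alpha=1$. The covariances are non-negative, so any $t>0$ gives a contradiction. In the filter case with $\varphi=\cos$, $S$ is bounded and correlated with $Y_T$, so (H3) holds again.
\end{rem}

\subsection{Bridges and their Discretization}\label{sec:bridge}

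Given a starting point $x$, let $u=(W,z)$ have law $\mathbb M_x=\mathbb W\otimes\mathcal N(x,I)$. The guided bridge from $x$ to $z$ solves
\[
dX^\circ_t=\big(b(X_t^\circ)+D_t\big)dt+dW_t,\qquad D_t=\frac{z-X_t^\circ}{1-t},\qquad X_0^\circ=x .
\]
For $0\le p<T$ define $G_p=e^{\Phi_p}$, where
\[
\Phi_p(x,u)=\int_0^1h(X^\circ_t)^*dY_{p+t}-\frac12\int_0^1|h(X_t^\circ)|^2dt+\int_0^1b(X_t^\circ)^*D_t\,dt .
\]
In the score case, $\Lambda_p(x,u)$ is $\lambda_1$ evaluated along $(X^\circ_t,Y_{p+t})_{t\le1}$. In the filter case, $\Lambda_{T-1}=\varphi(z)$ and the other $\Lambda_p$ vanish.

The \emph{reference chain} is independent of $Y$. It starts at $x_0=0$ and moves by $u_p=(W_p,x_{p+1})\sim\mathbb M_{x_p}$. By \cite[Theorems 1 and 2]{schauer}, weighting $\mathbb M_x$ by $\exp\int_0^1b(X^\circ_t)^*D_tdt$ gives $X^\circ$ the law of the signal started at $x$. Hence, as in \cite[Section 4.2]{bcjkr},
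\begin{equation}\label{eq:FK}
\gamma=\Eb\Big[\prod_{p<T}G_p\,\Big|\,\Y\Big],\qquad S=\frac1\gamma\,\Eb\Big[\prod_{p<T}G_p\sum_{p<T}\Lambda_p\,\Big|\,\Y\Big],
\end{equation}
where $G_p$ and $\Lambda_p$ are evaluated at $(x_p,u_p)$.

At level $l$ put $\Delta=\Delta_l$, $n=2^l$ and $t_j=j\Delta$. Let $\delta W_j$ and $\delta Y_j$ be the increments of $W$ and $Y_{p+\cdot}$ over $[t_j,t_{j+1}]$. The \emph{Euler scheme} of \cite[Section 4.3]{bcjkr} sets $X^l_0=x$, $X^l_n=z$, $D^l_j=(z-X^l_j)/(1-t_j)$ and
\begin{align}
X^l_{j+1}&=X^l_j+\big(b(X^l_j)+D^l_j\big)\Delta+\delta W_j,\qquad 0\le j\le n-2,\label{eq:euler}\\
\Phi^l_p&=\sum_{j<n}\Big\{h(X^l_j)^*\delta Y_j-\tfrac\Delta2|h(X^l_j)|^2+b(X^l_j)^*D^l_j\Delta\Big\},\label{eq:phil}\\
\Lambda^l_p&=\sum_{j<n}\Big\{\dot b(X^l_j)^*\big(X^l_{j+1}-X^l_j-b(X^l_j)\Delta\big)+\dot h(X^l_j)^*\big(\delta Y_j-h(X^l_j)\Delta\big)\Big\}.\nonumber
\end{align}
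In the filter case we put $\Lambda^l_p=\Lambda_p$ instead. Let $G_p^l=e^{\Phi^l_p}$, and define $\gamma^l$ and $S^l$ as in \eqref{eq:FK}. The level $l=\infty$ refers to the exact functionals.

More generally, a \emph{grid scheme} is any family of functions $(\Phi_p^l,\Lambda_p^l)$ of $(x,u,Y)$ with two properties. First, $\Phi^l_p$ depends on $W$ only through $(W_{t_j})_{j\le n}$; it may use the whole path $Y$. Second, for some $\kappa>0$ and all $r,x,z$,
\begin{equation}\label{eq:grid}
\|\Phi^l_p-\Phi_p\|_r+\|\Lambda^l_p-\Lambda_p\|_r\le C_re^{C_r|z-x|}\Delta_l^\kappa .
\end{equation}
Lemma \ref{lem:disc} shows that the Euler scheme is a grid scheme with $\kappa=1/2$.

\subsection{Multilevel Particle Filter}

Algorithm 3 of \cite{bcjkr} is as follows. Put $K^l_p(x,u)=G_p^l(x,u)\mathsf n_1(z-x)$. Start from $\check x_0^i=0$ and $\check F_0^i=0$ for $i\le N$, and repeat the following for $p=0,\dots,T-1$.
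\begin{enumerate}
\item Draw independently $u^i_p=(W^i_p,x^i_{p+1})\sim\mathbb M_{\check x^i_p}$. Set $G^i_p=G^l_p(\check x^i_p,u^i_p)$ and $w_i=G_p^i/\sum_jG^j_p$.
\item Set $F^i_{p+1}=\widehat F_{p+1}(u^i_p)$, where
\[
\widehat F_{p+1}(u)=\frac{\sum_jK^l_p(\check x^j_p,u)\{\check F^j_p+\Lambda^l_p(\check x^j_p,u)\}}{\sum_jK^l_p(\check x^j_p,u)} .
\]
\item If $p=T-1$, return $\widehat S^l=\sum_iw_iF^i_T$. Otherwise draw $a_1,\dots,a_N$ i.i.d.\ from $w$ and set $(\check x^i_{p+1},\check F^i_{p+1})=(x^{a_i}_{p+1},F^{a_i}_{p+1})$.
\end{enumerate}
Algorithm 4 of \cite{bcjkr} runs levels $l$ and $l-1$ together. We mark level $l-1$ with a prime. The two levels share $u_0^i$ and all the paths $W_p^i$. For $p\ge1$, the endpoints in step 1 are drawn from a coupling of their laws, independently over $i$ and of the $W^i_p$. The pairs $(a_i,a_i')$ are drawn i.i.d.\ from a coupling $\pi$ of $w$ and $w'$. The couplings may depend on $Y$ and on the past of the algorithm. Two choices of $\pi$ are named in \cite{bcjkr}.
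\begin{itemize}
\item \emph{Maximal resampling}: $\pi(m,k)=(w_m\wedge w'_m)1_{\{m=k\}}+\nu^+_m\nu^-_k/\tau$, where $\nu^\pm=(w-w')_\pm$ and $\tau=\sum_m\nu_m^+$.
\item \emph{Wasserstein resampling}, for $d=1$: sort the particles by endpoint, and invert the two distribution functions at a common uniform variable.
\end{itemize}
By \emph{maximal couplings} we mean maximal resampling together with a maximal coupling of the endpoints. This is the choice implemented in \cite{bcjkr}. The \emph{level variance} is
\[
\V_{l,N}=\E\big[\Var(\widehat S^l-\widehat S^{l-1}\,|\,\Y)\big].
\]

The multilevel estimator $\widehat S_{ML}$ is the sum of one run of $\widehat S^{l_*-1}$ and one run of $\widehat S^l-\widehat S^{l-1}$ for each $l_*\le l\le L$. The runs use $N_l$ particles and are independent given $Y$. We allow $L=l_*-1$, which is the single-level method. As in \cite{bcjkr}, the cost is $\sum_lN_l^2\Delta_l^{-1}$ in the score case. In the filter case step 2 is unnecessary, and the cost is $\sum_lN_l\Delta_l^{-1}$.

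The \emph{direct filter} of \cite{jyh} is the following variant for the filter case. No endpoint is drawn, and $D_j^l$ is deleted from \eqref{eq:euler}--\eqref{eq:phil}. The recursion runs up to $j=n-1$, and $X^l_n$ is the new position. The two levels again share the $W^i_p$.

\section{Variance and Cost of the Multilevel Estimator}\label{sec:results}

\subsection{The Level Variance}

\begin{theorem}\label{thm:any}
Assume (H1--2). There is an $N_\circ$ such that, for every $N\ge N_\circ$, every grid scheme and every choice of couplings,
\[
\limsup_{l\to\infty}\Delta_l^{-1/2}\,\V_{l,N}>0 .
\]
\end{theorem}

The MSE of $\widehat S_{ML}$ is at least $\V_{L,N_L}$. Fix $N_L$, send the other $N_l$ to infinity, and then let $L\to\infty$. This shows that \eqref{eq:conj} fails for every $\beta>1/2$. The remaining results concern the Euler scheme and are uniform in $N$.

\begin{theorem}\label{thm:lower}
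Assume (H1--2) and use the Euler scheme. There are $c>0$, $N_\circ$ and $l_\circ$ such that the following hold for all $N\ge N_\circ$, all $l\ge l_\circ$ and any coupling of the endpoints.
\begin{itemize}
\item[(i)] With maximal resampling, $\V_{l,N}\ge c\,\Delta_l^{1/2}/N$.
\item[(ii)] In the score case with $d=1$ and Wasserstein resampling, $\V_{l,N}\ge c\min\{1,(N\Delta_l)^{1/2}\}/N$.
\item[(iii)] $\E[\Var(\widehat S^l|\Y)]\ge c/N$.
\end{itemize}
Parts (i) and (iii) also hold for the direct filter.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (H1) and use the Euler scheme with maximal couplings. There is a $C<\infty$ such that $\V_{l,N}\le C(\Delta_l^{1/2}/N+1/N^2)$ for all $l,N\ge1$, and
\[
\E|\widehat S_{ML}-S|^2\le C\Big\{\frac1{N_{l_*-1}}+\sum_{l=l_*}^L\frac{\Delta_l^{1/2}}{N_l}+\Big(\sum_{l=l_*}^L\frac1{N_l}\Big)^2+\Delta_L\Big\}.
\]
\end{theorem}

Theorems \ref{thm:any} and \ref{thm:lower} are proved in Appendix \ref{app:lower}, and Theorem \ref{thm:upper} in Appendix \ref{app:upper}. The case $L=l_*-1$ proves, under (H1), the single-level bound $C(1/N+\Delta_l)$ announced in \cite[Section 4.4]{bcjkr}.

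\subsection{The Cost}

Let $\mathcal C(\epsilon)$ be the infimum of the cost over all $l_*$, $L$ and $N_l\ge N_\circ$ for which $\E|\widehat S_{ML}-S|^2\le\epsilon^2$. The next result is proved in Appendix \ref{app:cost}.

\begin{theorem}\label{thm:cost}
Assume (H1--3) and use the Euler scheme. The following hold for all small $\epsilon$.
\begin{itemize}
\item[(i)] In the score case with maximal couplings, $c\,\epsilon^{-4}|\log\epsilon|^3\le\mathcal C(\epsilon)\le C\epsilon^{-4}|\log\epsilon|^3$.
\item[(ii)] In the score case with $d=1$ and Wasserstein resampling, $\mathcal C(\epsilon)\ge c\,\epsilon^{-5}$.
\item[(iii)] In the filter case with maximal resampling, $\mathcal C(\epsilon)\ge c\,\epsilon^{-5/2}$. This also holds for the direct filter.
\end{itemize}
\end{theorem}

\subsection{Discussion}

The tuning that \cite{bcjkr} derives from $\beta=1$ is $\Delta_L\asymp\epsilon^2$ and $N_l\asymp\epsilon^{-2}\Delta_l^{1/2+\rho}$, with $0<\rho<1/2$. By Theorem \ref{thm:lower}(i) at $l=L$, its MSE is at least $c\,\epsilon^{2-2\rho}$. It therefore misses the target by a power of $\epsilon$.

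Wasserstein resampling behaves badly for the following reason. It replaces a particle by one with a nearby endpoint, which matters little for a filter. The value $F^i$, however, depends on the whole bridge, so neighbouring particles carry unrelated values.

The logarithm in Theorem \ref{thm:cost}(i) is tied to the use of one run per level. Averaging $R_l$ independent runs at level $l$ divides the martingale variances in the proof of Theorem \ref{thm:upper} by $R_l$. Take $l_*=1$, $\Delta_L\asymp\epsilon^2$, $N_l\asymp\epsilon^{-1}2^{(L-l)/4}$ and $R_l\asymp2^{3(L-l)/8}$. Level $l$ then has martingale variance $\mathcal O(\epsilon^22^{-(L-l)/8})$ and cost $\mathcal O(\epsilon^{-4}2^{-(L-l)/8})$, while $\sum_l1/N_l=\mathcal O(\epsilon)$. This modified estimator thus attains the cost $\mathcal O(\epsilon^{-4})$ sought in \cite{bcjkr}.

We do not claim that the exponents in Theorem \ref{thm:cost}(ii)--(iii) are attained. Theorem \ref{thm:any} holds at fixed $N$, so it gives no cost bound for arbitrary couplings. It does not cover schemes that simulate further functionals of $W$, or methods that abandon the pair of marginally correct particle systems.

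\appendix

\section{Discretization of the Weights}

We assume (H1) throughout the appendices. We use the Euler scheme except in the proof of Theorem \ref{thm:any}.

\begin{lem}\label{lem:disc}
Fix $x,z$, and let the constants in $\bO(\cdot)$ have the form $C_re^{C_r|z-x|}$. Then $G^l_p$, $1/G^l_p$ and $\Lambda^l_p$ are $\bO(1)$ for $l\le\infty$. The differences $\Phi^l_p-\Phi_p$, $G^l_p-G_p$ and $\Lambda^l_p-\Lambda_p$ are $\bO(\Delta^{1/2})$. Moreover,
\begin{equation}\label{eq:exp}
\Phi_0-\Phi^l_0=\sum_{j<n}\int_{t_j}^{t_{j+1}}\big(\nabla h(X^l_j)(W_s-W_{t_j})\big)^*dY_s-b(z)^*(W_1-W_{1-\Delta})+\bO\big((l+1)\Delta\big).
\end{equation}
\end{lem}

\begin{proof}
It suffices to take $p=0$ and $r\ge2$. For $t<1$ and $j<n$,
\begin{equation}\label{eq:D}
D_t=z-x-\int_0^t\frac{b(X^\circ_s)ds+dW_s}{1-s},\qquad D^l_j=z-x-\sum_{i<j}\frac{b(X^l_i)\Delta+\delta W_i}{1-t_{i+1}} .
\end{equation}
So $\|D_t-(z-x)\|_r\le C\sqrt r\,(1-t)^{-1/2}$ with $C$ independent of $r$, and likewise for $D^l_j$. Hence $\sum_j|D_j^l-(z-x)|\Delta$ is sub-Gaussian, uniformly in $l$. Given $W$, the first sum in \eqref{eq:phil} is a centred Gaussian variable of bounded variance. This proves the bounds on $(G_0^l)^{\pm1}$, and the same argument applies for $l=\infty$.

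We use the following quadrature bound. If $dR_s=\mu_sds+\varsigma_sdW_s$ and the $k_i\in[0,1]$ are deterministic, then Fubini's theorem and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{eq:quad}
\Big\|\sum_{i<j}k_i\int_{t_i}^{t_{i+1}}(R_s-R_{t_i})ds\Big\|_r\le C_r\Delta\Big\{\int_0^{t_j}\|\mu_s\|_rds+\Big(\int_0^{t_j}\|\varsigma_s\|_r^2ds\Big)^{1/2}\Big\}.
\end{equation}

\emph{The path.} Multiply the identities \eqref{eq:D} by $1-t_j$ and subtract. For $s\in[t_i,t_{i+1}]$ and $i<j<n$,
\[
0\le\frac{1-t_j}{1-t_{i+1}}-\frac{1-t_j}{1-s}\le\frac{2\Delta(1-t_j)}{(1-s)^2}.
\]
The $L^2([0,t_j])$ norm of the right side is at most $C\Delta(1-t_j)^{-1/2}$. Apply \eqref{eq:quad} to $R=b(X^\circ)$, and then Gronwall's lemma. This gives
\begin{equation}\label{eq:path}
X^l_j-X^\circ_{t_j}=\bO\big(\Delta(1-t_j)^{-1/2}\big),\qquad j<n .
\end{equation}
By \eqref{eq:quad} and \eqref{eq:path}, $\sum_jg(X^l_j)\Delta-\int_0^1g(X^\circ_t)dt=\bO(\Delta)$ for each $g\in C_b^2$.

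\emph{The observation term.} For $s\in[t_j,t_{j+1}]$, Taylor's formula and \eqref{eq:path} give
\[
h(X^\circ_s)-h(X^l_j)=\nabla h(X^l_j)(W_s-W_{t_j})+\bO\big(\Delta(1-t_j)^{-1/2}\big).
\]
The remainder is independent of $Y$, so its integral against $dY$ is $\bO((l+1)^{1/2}\Delta)$.

\emph{The bridge term.} Write $b(y)^*(z-y)/(1-t)=b(z)^*(z-y)/(1-t)+f(t,y)$. The equations for $X^\circ$ and $X^l$ give
\[
\int_0^1D_tdt=z-x-W_1-\int_0^1b(X^\circ_t)dt,\qquad\sum_{j<n}D^l_j\Delta=z-x-W_{1-\Delta}-\sum_{j\le n-2}b(X^l_j)\Delta .
\]
Their difference is $-(W_1-W_{1-\Delta})+\bO(\Delta)$. The function $(1-t)f=(b(y)-b(z))^*(z-y)$ is bounded by $C|z-y|^2$, its gradient by $C|z-y|$, and its Hessian by $C(1+|z-y|)$. Also $z-X^\circ_t=\bO((1-t)^{1/2})$, and likewise for $X^l$. By \eqref{eq:path},
\[
f(t_j,X^l_j)-f(t_j,X^\circ_{t_j})=\bO\big(\Delta/(1-t_j)\big).
\]
The process $R_t=f(t,X_t^\circ)$ is $\bO(1)$, with $\mu_t=\bO((1-t)^{-1})$ and $\varsigma_t=\bO((1-t)^{-1/2})$. Apply \eqref{eq:quad} with $j=n-1$, and bound the last cell directly. This gives $\sum_jf(t_j,X^l_j)\Delta-\int_0^1R_tdt=\bO((l+1)\Delta)$, and \eqref{eq:exp} follows.

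Both main terms in \eqref{eq:exp} are $\bO(\Delta^{1/2})$, which gives the claims on $\Phi^l_0$ and $G^l_0$. In the score case,
\[
\sum_{j<n}\dot b(X^l_j)^*\big(X^l_{j+1}-X^l_j-b(X^l_j)\Delta\big)=\sum_{j<n}\dot b(X^l_j)^*D^l_j\Delta+\sum_{j\le n-2}\dot b(X^l_j)^*\delta W_j+\bO(\Delta).
\]
The second sum on the right is $\int_0^1\dot b(X^\circ_t)^*dW_t+\bO(\Delta^{1/2})$, by \eqref{eq:path}. All other terms of $\Lambda_0^l$ have the forms already treated.
\end{proof}

By Jensen's inequality, the inverse of a conditional expectation of a product of $G_p^l$'s is tame. So the lemma and \eqref{eq:FK} give
\begin{equation}\label{eq:bias}
S^l-S=\bO(\Delta^{1/2}).
\end{equation}

Now let $(W,z)\sim\mathbb M_0$, and let $\G_l$ be generated by $Y$, $z$ and the values of $W$ on the grid of level $l$. Define the conditional concentration functions
\[
q(\eta)=\sup_t\Pb\big(|G_0^l-t|\le\eta\Delta_l^{1/2}\,\big|\,\G_{l-1}\big),\qquad q^\infty(\eta)=\sup_t\Pb\big(|G_0-t|\le\eta\Delta_l^{1/2}\,\big|\,\G_l\big).
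\]

\begin{lem}\label{lem:spread}
If $\nabla h\neq0$ a.e., then $\lim_{\eta\to0}\limsup_{l\to\infty}\Eb[q(\eta)+q^\infty(\eta)]=0$.
\end{lem}

\begin{proof}
Subtract \eqref{eq:exp} at level $l$ from \eqref{eq:exp} at level $l-1$. Replacing $\nabla h(X^l_{2i})$ and $\nabla h(X^l_{2i+1})$ by $\nabla h(X^{l-1}_i)$ costs $\bO(\Delta)$. After exponentiating we obtain
\[
G_0^l=G_0^{l-1}\Big(1+\sum_{i<n/2}c_i^*\delta W_{2i}\Big)+R,\qquad c_i=\nabla h(X_i^{l-1})^*\delta Y_{2i+1}-b(z)1_{\{i=n/2-1\}},
\]
with $R=\bO(l\Delta)$. The $c_i$ and $G_0^{l-1}$ are $\G_{l-1}$-measurable. Given $\G_{l-1}$, the $\delta W_{2i}$ are independent Gaussian vectors with covariance $\frac\Delta2I$. So the sum is conditionally Gaussian with variance $\Delta v_l$, where $v_l=\frac12\sum_i|c_i|^2$. Therefore
\[
q(\eta)\le\min\big\{1,2\eta/(G_0^{l-1}v_l^{1/2})\big\}+\Pb\big(|R|>\eta\Delta^{1/2}\,|\,\G_{l-1}\big).
\]
By Chebyshev's inequality given $(W,z)$,
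\[
v_l\to\tfrac14\int_0^1|\nabla h(X^\circ_t)|^2dt+\tfrac12|b(z)|^2\quad\text{in probability}.
\]
The integral is a.s.\ positive, because $X_t^\circ$ has a density for $0<t<1$. This proves the claim for $q$.

For $q^\infty$, integrate by parts to write the sum in \eqref{eq:exp} as $\sum_j\int_{t_j}^{t_{j+1}}(Y_{t_{j+1}}-Y_s)^*\nabla h(X^l_j)dW_s$. Given $\G_l$, the path $W$ consists of independent Brownian bridges. So this sum is conditionally Gaussian, with variance
\[
\sum_j\int_{t_j}^{t_{j+1}}|\nabla h(X^l_j)^*(Y_s-\bar Y_j)|^2ds,
\]
where $\bar Y_j$ is the average of $Y$ over the cell. Divided by $\Delta$, this tends in probability to $\frac16\int_0^1|\nabla h(X^\circ_t)|^2dt$. The term in $b(z)$ is $\G_l$-measurable, and we conclude as before.
\end{proof}

\section{Expansion of the Estimator at One Level}

In this appendix $l\le\infty$, and we omit the superscript $l$ from $G_p,K_p,\Lambda_p$. Put
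\[
\bar G_p=\frac1N\sum_iG^i_p,\qquad\Gamma_p=\prod_{k<p}\bar G_k,\qquad\gamma_p=\Eb\Big[\prod_{k<p}G_k\,\Big|\,\Y\Big].
\]
Write $\xi^i_p=(\check x^i_p,u^i_p)$, and $\check\xi^i_p=\xi_p^{a_i}$ for its resampled version. The ``past'' of the algorithm always includes all of $Y$.

Let $f\ge0$ be a function of $u$ and let $\chi$ be convex. The measure $\sum_iG_p(\check x_p^i,u)\mathbb M_{\check x_p^i}(du)$ has density $\sum_iK_p(\check x^i_p,u)$ with respect to $\mathbb W(dW)dz$. This density is the denominator of $\widehat F_{p+1}$. Jensen's inequality therefore gives
\begin{equation}\label{eq:RB}
\sum_i\Eb\big[G^i_pf(u^i_p)\chi(F^i_{p+1})\,\big|\,\text{past}\big]\le\sum_j\Eb\big[G^j_pf(u^j_p)\chi\big(\check F^j_p+\Lambda_p(\xi^j_p)\big)\,\big|\,\text{past}\big],
\end{equation}
with equality when $\chi$ is affine.

\begin{lem}\label{lem:tame}
The variables $(G^i_p)^{\pm1}$, $\Gamma_p^{\pm1}$, $F^i_p$ and $\check F^i_p$ are tame. For $r>1$ and $f\ge0$,
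\begin{equation}\label{eq:dom}
\Eb f(Y,\xi^1_p)+\Eb f(Y,\check\xi^1_p)\le C_r\|f(Y,x_p,u_p)\|_r .
\end{equation}
Here $f$ may also depend on a further independent variable.
\end{lem}

\begin{proof}
The position $\check x_p^i$ is independent of the increments of $Y$ after time $p$. So $(G^i_p)^{\pm1}$ and $\Lambda_p(\xi_p^i)$ are tame, by Lemma \ref{lem:disc}. So is $1/\bar G_p\le N^{-1}\sum_i1/G^i_p$.

By exchangeability, the mean of a function of the first resampled particle equals its mean at the first particle before resampling, with the tame weight $G^1_p/\bar G_p$. H\"older's and Jensen's inequalities now give \eqref{eq:dom} by induction on $p$. They also show that $\check F^1_p$ is tame if $F^1_p$ is. Finally, \eqref{eq:RB} with $f=1$ and $\chi=|\cdot|^r$ bounds $\Eb[G^1_p|F^1_{p+1}|^r]$ for every $r$. Hence $F^1_{p+1}$ is tame if $\check F^1_p$ is.
\end{proof}

The next lemma adapts the martingale decomposition of \cite{backward} to unbounded weights. Fix $p\ge1$ and a function $\phi_p(x,F)=A_p(x)F+B_p(x)$. It may depend on $Y$ and on an independent variable, which we then add to the past. For $k<p$ define
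\[
\phi_k(x,F)=\int G_k(x,u)\,\phi_{k+1}\big(z,F+\Lambda_k(x,u)\big)\,\mathbb M_x(du)=A_k(x)F+B_k(x),
\]
and put
\begin{equation}\label{eq:mart}
\check M_k=\frac1N\sum_i\Gamma_k\,\phi_k(\check x^i_k,\check F^i_k),\qquad M_{k+1}=\frac1N\sum_i\Gamma_kG^i_k\,\phi_{k+1}(x^i_{k+1},F^i_{k+1}).
\end{equation}

\begin{lem}\label{lem:mart}
Let $s'>s\ge2$, and suppose that $A_p(x_p)$ and $B_p(x_p)$ are bounded in $L^{s'}$. Then $\check M_0,M_1,\check M_1,\dots,M_p$, followed by $\check M_p$ if $p<T$, is a martingale. Its increments have $L^s$ norm at most $CN^{-1/2}$.
\end{lem}

\begin{proof}
The martingale property follows from the resampling rule and the equality case of \eqref{eq:RB}. By Jensen's and H\"older's inequalities, $A_k(x_k)$ and $B_k(x_k)$ are bounded in $L^{s''}$ for every $s''<s'$. By Lemma \ref{lem:tame}, the summands in \eqref{eq:mart} are then bounded in $L^s$. Each increment is the average of these summands after conditional centring, and they are conditionally independent. The Marcinkiewicz--Zygmund inequality completes the proof.
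\end{proof}

Taking $\phi_p=1$ gives $\Gamma_p=\gamma_p+\bO(N^{-1/2})$. From now on, unless stated otherwise, $\phi_k$ and $M_k$ refer to the choice $p=T$ and $\phi_T(x,F)=(F-S^l)/\gamma^l$. Then $\check M_0=0$ and $M_T=\Gamma_T(\widehat S^l-S^l)/\gamma^l=\bO(N^{-1/2})$. Hence
\begin{equation}\label{eq:lin}
\widehat S^l-S^l=M_T+R_N,\qquad\E[M_T|\Y]=0,\qquad R_N=\bO(N^{-1}).
\end{equation}

\section{Lower Bounds for the Variance}\label{app:lower}

\subsection{Formulation}

Only the first resampling step is used. Let $\cP=\sigma(Y,u_0^1,\dots,u_0^N)$. In this appendix $G^m$, $\bar G$, $w$, $\pi$ and $a_i$ refer to $p=0$, and $\G_l$ is generated by the corresponding variables of all $N$ particles. Put
\[
H_m=N\big(\E[\widehat S^l\,|\,\cP,a_1=m]-\E[\widehat S^l\,|\,\cP]\big),
\]
and define $H'_m$ in the same way at level $l-1$.

For independent $\zeta_i$ and square integrable $U$, orthogonality gives $\Var U\ge\sum_i\Var\E[U|\zeta_i]$. This is H\'ajek's projection \cite{hajek}. Given $\cP$, the pairs $(a_i,a_i')$ are i.i.d. Each level has its own marginal dynamics, whatever the later couplings are. So the centred projection of $\widehat S^l-\widehat S^{l-1}$ on $(a_i,a'_i)$ is $(H_{a_i}-H'_{a_i'})/N$. Conditioning further on $a'_i$ can only reduce the expected variance, and it removes $H'$. Thus
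\begin{equation}\label{eq:proj}
\V_{l,N}\ge\frac{\E\,\cR_l}N,\qquad\cR_l=\sum_k\min_{t\in\mathbb R}\sum_m\pi(m,k)(H_m-t)^2 .
\end{equation}
This holds for every grid scheme and all couplings.

We use two simple facts. A count that is at most $N$ and has $\Pb$-mean at least $cN$ is at least $cN/2$ with $\Pb$-probability at least $c/2$. An event in $\cP$ of $\Pb$-probability $c$ has $\mathbb P$-probability at least $c^2/\Eb[1/\gamma]$.

\subsection{Technical Results}

\begin{lem}\label{lem:H}
Assume (H2). There are $c_0>0$, $N_\circ$ and $l_\circ$ such that, for $N\ge N_\circ$ and $l_\circ\le l\le\infty$,
\[
\Eb\,\#\{j<N:|H_j-H_{j+1}|\ge c_0\}\ge c_0N .
\]
In the score case this also holds after any relabelling determined by the endpoints $x_1^1,\dots,x_1^N$.
\end{lem}

\begin{proof}
Put $\psi^l(u)=\phi_1(z,\Lambda^l_0(0,u))$ and $\psi_m=\psi^l(u_0^m)$. By \eqref{eq:lin} and the martingale property,
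\[
H_m=\bar G\Big(\psi_m-\sum_kw_k\psi_k\Big)+\rho_m,\qquad\rho_m=N\big(\E[R_N|\cP,a_1=m]-\E[R_N|\cP]\big).
\]
The projection inequality, applied to $R_N$, gives $\sum_mw_m\rho_m^2\le N\E[R_N^2|\cP]$. Hence $\Eb[G^1\rho_1^2]\le C/N$. So $\rho_1\to0$ in probability as $N\to\infty$, uniformly in $l$. Since $1/\bar G$ is tame, it suffices to prove the claim for the $\psi_m$. By Lemma \ref{lem:disc},
\[
\psi^l(u_0)=\frac1{\gamma^l}\Eb\Big[\prod_{p\ge1}G^l_p\,\Big(\sum_p\Lambda^l_p-S^l\Big)\Big|\,u_0,\Y\Big]\longrightarrow\psi^\infty(u_0)\quad\text{in probability}.
\]

\emph{Score case.} Let $W,\widetilde W$ be independent. Since $A_1>0$, (H2) implies that $\psi^\infty(W,z)\ne\psi^\infty(\widetilde W,z)$ with positive probability. So for some $c>0$ and all large $l$, the variable
\[
\alpha(z)=\Pb\big(|\psi^l(W,z)-\psi^l(\widetilde W,z)|>2c\,\big|\,z,\Y\big)
\]
has mean at least $c$. For every $t$, the conditional probability that $|\psi^l(W,z)-t|>c$ is at least $\alpha(z)/2$. Given $Y$ and the endpoints, the $\psi_m$ are independent. So in any labelling determined by the endpoints, the mean number of $j$ with $|\psi_j-\psi_{j+1}|>c$ is at least $(cN-1)/2$.

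\emph{Filter case.} It suffices to show that $\psi^\infty(u_0)$ is not $\Y$-measurable. Suppose that it is. Then it vanishes, because $\Eb[G_0\psi^\infty|\Y]=0$. Now $\gamma\psi^\infty=Q\varphi(x_1)-S\,Q1(x_1)$, where $Qf(x)=\Eb[\prod_{p\ge1}G_p\,f(x_T)|x_1=x,\Y]$. So a.s.\ $Q\varphi(x)Q1(y)=Q1(x)Q\varphi(y)$ for a.e.\ $(x,y)$. Averaging over $Y$ and using the Feynman--Kac formula gives
\[
e^{(T-1)\mathcal A}(\varphi\otimes1-1\otimes\varphi)=0,\qquad\mathcal A=\mathcal L_x+\mathcal L_y+h(x)^*h(y),
\]
where $\mathcal L$ is the generator of the signal. A uniformly elliptic operator with bounded uniformly continuous coefficients generates a strongly continuous analytic semigroup on the bounded uniformly continuous functions \cite[Section 3.1]{lunardi}. An orbit that vanishes for $t\ge T-1$ therefore vanishes for all $t\ge0$. So $\varphi$ is constant, contrary to (H2).
\end{proof}

\begin{lem}\label{lem:w}
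Assume (H2). For every $\delta>0$ there is an $\eta>0$ such that, for all large $l$, all $N\ge2$, every non-empty proper $J\subset\{1,\dots,N\}$ and every $\G_{l-1}$-measurable $t\in[0,1]$,
\[
\Pb\big(|w(J)-t|\le\eta\Delta_l^{1/2}/N\big)\le\delta .
\]
The same holds for the exact weights $w^\infty$ and $\G_l$-measurable $t$. Moreover, the numbers $w^\infty(J)$, $J\subset\{1,\dots,N\}$, are a.s.\ distinct.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:wJ}
N\bar G\,\big(w(J)-t\big)=(1-t)\sum_{m\in J}G^m-t\sum_{m\notin J}G^m .
\end{equation}
One of $t$ and $1-t$ is at least $1/2$. Condition on $\G_{l-1}$ and on all particles except one in the corresponding sum. The probability in question is then at most $\Pb(\bar G>K)+2\Eb q(2K\eta)$, and Lemma \ref{lem:spread} applies. The exact weights are treated with $q^\infty$. Lemma \ref{lem:spread} also shows that $G_0$ has no atoms given $Y$, which proves the last claim.
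\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}

\begin{proof}
Fix $N\ge N_\circ$ and a grid scheme. Define $w^l$ and $H^l$ for all $l\le\infty$ from the same $Y,u_0^1,\dots,u^N_0$.

We first show that $w^l\to w^\infty$ and $H^l\to H^\infty$ a.s. Expand the conditional expectations that define $H^l$ as finite sums over all resampling indices. For fixed indices, the positions form a Gaussian branching random walk that depends on neither $l$ nor $Y$. The resampling probabilities, backward weights and final weights are bounded Lipschitz functions of finitely many values of $\Phi^l_p$. The estimator is the resulting convex combination of sums of values of $\Lambda_p^l$. So \eqref{eq:grid} shows that $w^l-w^\infty$ and $H^l-H^\infty$ are $\bO(\Delta_l^\kappa)$, with constants depending on $N$. The Borel--Cantelli lemma gives the convergence.

By Lemma \ref{lem:H} with $l=\infty$, there is a fixed non-empty proper set $J$ such that
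\[
\mathsf g=\min_{m\in J}H^\infty_m-\max_{m\notin J}H_m^\infty>0
\]
on an event $E$ of positive probability. On $E$, the corresponding gap of $H^l$ is eventually at least $\mathsf g/2$. Let $p_k=\pi(J,k)/w^{l-1}_k$ and $J'=\{k:p_k\ge1/2\}$. Then, eventually,
\[
\cR_l\ge\frac{\mathsf g^2}4\sum_kw^{l-1}_kp_k(1-p_k)\ge\frac{\mathsf g^2}8\sum_kw_k^{l-1}|p_k-1_{J'}(k)|\ge\frac{\mathsf g^2}8\,|w^l(J)-w^{l-1}(J')| .
\]
The subset sums of $w^\infty$ are distinct. So for large $l$ the last expression is smallest when $J'=J$. Summing over levels gives, on $E$ and for all large $l$,
\[
|w^\infty(J)-w^l(J)|\le8\mathsf g^{-2}\sum_{k>l}\cR_k .
\]
Suppose that $\V_{l,N}=o(\Delta_l^{1/2})$. By \eqref{eq:proj}, $\Delta_l^{-1/2}\sum_{k>l}\cR_k\to0$ in $L^1(\mathbb P)$, and hence in $\Pb$-probability. So $1_E\Delta_l^{-1/2}|w^\infty(J)-w^l(J)|\to0$ in probability. But $w^l(J)$ is $\G_l$-measurable, and this contradicts Lemma \ref{lem:w}.
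\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For any $\omega_m\ge0$ and any $t$,
\begin{equation}\label{eq:pairs}
\sum_m\omega_m(H_m-t)^2\ge\frac14\sum_{j<N}(\omega_j\wedge\omega_{j+1})(H_j-H_{j+1})^2 .
\end{equation}

\begin{proof}[Proof of (iii)]
Projection gives $\Var(\widehat S^l|\cP)\ge N^{-1}\sum_mw_mH_m^2$. Since $1/(Nw_m)$ is tame, the mean number of $m$ with $w_m<1/(KN)$ is at most $CN/K$. Take $K$ large, and apply \eqref{eq:pairs} and Lemma \ref{lem:H}.
\end{proof}

\begin{proof}[Proof of (i)]
The $k$th term of $\cR_l$ equals $\sum_{m<m'}\pi(m,k)\pi(m',k)(H_m-H_{m'})^2/w_k'$. Keep only the pairs that contain $k$. Put $s_k=\nu^-_kw_k/w'_k$ and $\tau'=\sum_ks_k\le\tau$, and let $t$ be the $s$-weighted mean of $H$. Then
\begin{equation}\label{eq:maxR}
\cR_l\ge\frac1\tau\sum_{k,m}s_k\nu^+_m(H_m-H_k)^2\ge\frac{\tau'}\tau\sum_m(\nu_m^++s_m)(H_m-t)^2 .
\end{equation}
By Lemma \ref{lem:disc}, $N(w_m-w_m')=\bO(\Delta^{1/2})$. So $\nu^-_m-s_m=(\nu_m^-)^2/w'_m=\bO(\Delta/N)$. It follows that $\tau-\tau'=\bO(\Delta)$ and
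\[
\omega_m:=\nu^+_m+s_m=|w_m-w'_m|+\bO(\Delta/N).
\]
Apply Lemma \ref{lem:w} to $J=\{m\}$ and the value $w'_m$. For some $\eta>0$ and all large $l$, it gives $\Pb(\omega_m<\eta\Delta^{1/2}/N)\le c_0/4$.

Combine this with Lemma \ref{lem:H}. With probability at least $c_0/4$, at least $c_0N/4$ indices $j$ satisfy both
\[
|H_j-H_{j+1}|\ge c_0\quad\text{and}\quad\omega_j\wedge\omega_{j+1}\ge\eta\Delta^{1/2}/N .
\]
On this event $\tau\ge c\Delta^{1/2}$. So $\tau'\ge\tau/2$ there, outside an event whose probability tends to zero as $l\to\infty$, uniformly in $N$. By \eqref{eq:pairs} and \eqref{eq:maxR}, $\cR_l\ge c\Delta^{1/2}$ with probability bounded below. Now apply \eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the Kolmogorov--Rogozin inequality \cite[Chapter 2]{petrov}. Write $\mathsf Q(\zeta,a)=\sup_t\mathbb P(|\zeta-t|\le a)$. For independent $\zeta_m$ and $0<a\le a'$ it states that
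\[
\mathsf Q\Big(\sum_m\zeta_m,a'\Big)\le C\frac{a'}a\Big\{\sum_m\big(1-\mathsf Q(\zeta_m,a)\big)\Big\}^{-1/2},
\]
with an absolute constant $C$.

Label the particles by increasing endpoint. Put $P_j=w_1+\dots+w_j$, and define $P'_j$ likewise. Let $\delta=c_0/10$. We choose, in this order, a large $K$, a small $\eta_0$ and a small $\eta_1\le1/(2K)$. We then take $N$ and $l$ large. Put $\varrho=\eta_1\min\{1,(N\Delta)^{1/2}\}$.

Call $j<N$ \emph{useful} if
\[
|H_j-H_{j+1}|\ge c_0,\qquad w_j\wedge w_{j+1}\ge\frac1{KN},\qquad\min_{0\le k\le N}|P_j-P'_k|>\frac\varrho N .
\]
The intervals of radius $\varrho/N$ around the useful $P_j$ have disjoint interiors. When the common uniform variable lies in one of them, $a'_1$ is constant, while $a_1$ equals $j$ on the left half and $j+1$ on the right half. So each useful $j$ contributes at least $c_0^2\varrho/(2N)$ to $\cR_l$. By \eqref{eq:proj} and Lemma \ref{lem:H}, it remains to show that on average at most $5\delta N$ indices violate the second or third condition.

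Given $\G_{l-1}$, the labelling is known and the $G^m$ are independent. Let $g_m=\Eb[G^m|\G_{l-1}]$ and $\mu_j=\sum_{m\le j}g_m/\sum_mg_m$, and let $q_m$ be the function $q$ of particle $m$. Let $E$ be the event on which
\[
K^{-1}\le\bar G\le K,\qquad\max_j\Big|\sum_{m\le j}(G^m-g_m)\Big|\le K(N\Delta)^{1/2},\qquad\#\{m:q_m(\eta_0)>\tfrac12\}\le\tfrac12\delta N .
\]
The coarse weights are $\G_{l-1}$-measurable, so $\Eb\sum_m(G^m-g_m)^2\le CN\Delta$. By Kolmogorov's maximal inequality and Lemma \ref{lem:spread}, we can arrange that $\Pb(E)\ge1-\delta$. On $E$ we have $\max_j|P_j-\mu_j|\le2K^2(\Delta/N)^{1/2}$.

Discard the at most $2\delta N$ indices outside $[\delta N,(1-\delta)N]$. Discard also those for which $w_j$, $w_{j+1}$ or $\mu_j-\mu_{j-1}$ is below $1/(KN)$. By tameness, their mean number is at most $CN/K\le\delta N$.

Suppose that $E$ holds and that a remaining $j$ has $|P_j-P'_k|\le\varrho/N$. Then $(j,k)$ belongs to the $\G_{l-1}$-measurable set of pairs with
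\[
\delta N\le j\le(1-\delta)N,\qquad\mu_j-\mu_{j-1}\ge\frac1{KN},\qquad|\mu_j-P'_k|\le3K^2(\Delta/N)^{1/2}.
\]
These $\mu_j$ are $1/(KN)$-separated. So the set has at most $(N+1)\{1+6K^3(N\Delta)^{1/2}\}$ elements.

Fix such a pair, and use \eqref{eq:wJ} with $J=\{1,\dots,j\}$ and $t=P_k'$. Take the sum whose coefficient is at least $1/2$, and condition on the other sum and on $\G_{l-1}$. On $E$, the chosen sum must lie within $2K\varrho$ of a known value. It has at least $\delta N/2$ terms with $q_m(\eta_0)\le1/2$; this part of $E$ is $\G_{l-1}$-measurable. For large $N$ and $l$ we have $2K\varrho\ge\eta_0\Delta^{1/2}$. The Kolmogorov--Rogozin inequality thus gives
\[
\Pb\big(E,\ |P_j-P'_k|\le\varrho/N\,\big|\,\G_{l-1}\big)\le\frac{CK\varrho}{\eta_0(\delta N\Delta)^{1/2}} .
\]
The sum over all pairs is at most $C(K,\eta_0,\delta)\,\eta_1N$, which is at most $\delta N$ for small $\eta_1$. The complement of $E$ accounts for a further $\delta N$, and the total is $5\delta N$.
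\end{proof}

\begin{proof}[The direct filter]
The proofs of (i) and (iii) used only \eqref{eq:proj} and Lemmas \ref{lem:disc}, \ref{lem:H} and \ref{lem:w}. For the direct filter, $X^\circ$ is replaced by the signal driven by $W$. The bound \eqref{eq:quad} and Gronwall's lemma give $X^l_j-X^\circ_{t_j}=\bO(\Delta)$. So the statements on weights in Lemmas \ref{lem:disc} and \ref{lem:spread} hold with the bridge terms deleted, and Lemma \ref{lem:w} follows.

Take the Euler chain as the reference chain and $\phi_T(x)=(\varphi(x)-S^l)/\gamma^l$. Lemmas \ref{lem:tame} and \ref{lem:mart} then hold without the variables $F$, and give \eqref{eq:lin}. Strong convergence of the Euler scheme and of its weights on $[0,T]$ gives $\psi^l\to(Q\varphi-S\,Q1)(X^\circ_1)/\gamma$ in probability. So Lemma \ref{lem:H} holds too.
\end{proof}

\section{Upper Bound for the Variance}\label{app:upper}

\subsection{Technical Results}

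We first replace $\widehat F_{p+1}$ by its limit. Along the reference chain, put
\[
\mathsf k(u)=\Eb\Big[\prod_{k\le p}G_k\,\Big|\,u_p=u,\Y\Big],\qquad\mathsf F_{p+1}(u)=\frac1{\mathsf k(u)}\Eb\Big[\prod_{k\le p}G_k\sum_{k\le p}\Lambda_k\,\Big|\,u_p=u,\Y\Big].
\]

\begin{lem}\label{lem:F}
There is an $s_0>2$ such that $\|(\widehat F_{p+1}-\mathsf F_{p+1})(u)\|_{s_0}\le CN^{-1/2}$ for $u=u^1_p$ and for $u=u_p^{a_1}$.
\end{lem}

\begin{proof}
For $p=0$ the two functions agree, so let $p\ge1$. Let $U=(W,z)\sim\mathbb W\otimes\mathcal N(0,(p+1)I)$ be independent of everything else. Then $\mathsf k(U)^{\pm1}$ and $\mathsf F_{p+1}(U)$ are tame. So are $G_p(x_p,U)$ and $\Lambda_p(x_p,U)$, by Lemma \ref{lem:disc}.

The ratio $\mathsf n_1(z-x_p)/\mathsf n_{p+1}(z)$ lies in $L^{s'}$ for some $s'>2$. Indeed, its second moment is a Gaussian integral whose quadratic form
\[
\frac{|x|^2}{2p}+|z-x|^2-\frac{|z|^2}{2p+2}
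\]
is positive definite, because the minimum over $x$ of the first two terms is $|z|^2/(2p+1)$. Positive definiteness persists for exponents slightly above $2$.

Put $\vartheta(x)=K_p(x,U)/\mathsf n_{p+1}(z)$, $\widehat{\mathsf k}=\Gamma_pN^{-1}\sum_j\vartheta(\check x_p^j)$ and $\mathsf k=\mathsf k(U)$. Let $\mathsf d=(\widehat F_{p+1}-\mathsf F_{p+1})(U)$. Apply Lemma \ref{lem:mart} first with $\phi_p=\vartheta(x)$, and then with $\phi_p=\vartheta(x)\{F+\Lambda_p(x,U)-\mathsf F_{p+1}(U)\}$. For some $s>2$ this gives
\[
\|\widehat{\mathsf k}-\mathsf k\|_s+\|\widehat{\mathsf k}\,\mathsf d\|_s\le CN^{-1/2}.
\]
By exchangeability, for every $r$,
\begin{equation}\label{eq:size}
\Eb\big[\widehat{\mathsf k}\,|\mathsf d|^r\big]=\Eb\big[\Gamma_pG^1_p\,|(\widehat F_{p+1}-\mathsf F_{p+1})(u^1_p)|^r\big].
\end{equation}
The right side is bounded, by Lemma \ref{lem:tame}.

Take $2<s_0<s_1<s_2<s$. On $\{\widehat{\mathsf k}\ge\mathsf k/2\}$ we have $\widehat{\mathsf k}|\mathsf d|^{s_1}\le(2/\mathsf k)^{s_1-1}|\widehat{\mathsf k}\mathsf d|^{s_1}$, whose mean is at most $CN^{-s_1/2}$. Under the measure $\widehat{\mathsf k}\,d\Pb$, the complementary event has mass at most $\Eb[2^{s_2}\mathsf k^{1-s_2}|\widehat{\mathsf k}-\mathsf k|^{s_2}]\le CN^{-s_2/2}$. By H\"older's inequality under that measure, it also contributes at most $CN^{-s_1/2}$. So \eqref{eq:size} with $r=s_1$ is at most $CN^{-s_1/2}$. A last use of H\"older's inequality removes the weight $\Gamma_pG_p^1$, or replaces it by the resampling weight $G^1_p/\bar G_p$.
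\end{proof}

Now use maximal couplings, and put $\mathsf e=\Delta^{1/2}+N^{-1}$. Call a pair $(\xi,\xi')$ of states at time $p$ \emph{close} if there are finite $r$ and $C$ such that, for all $f\ge0$,
\[
\Eb\big[\{f(Y,\xi)+f(Y,\xi')\}1_{\{\xi\ne\xi'\}}\big]\le C\mathsf e\,\|f(Y,x_p,u_p)\|_r .
\]
Call functions $\chi^l(Y,\xi)$ \emph{regular} if, along the reference chain, $\chi^l=\bO(1)$ and $\chi^l-\chi^{l-1}=\bO(\Delta^{1/2})$. By Lemma \ref{lem:disc}, $G_p$, $\gamma_p^{\pm1}$, $\mathsf F_{p+1}$, $A_{p+1}$, $B_{p+1}$ and their sums and products are regular. For a close pair of particle states, \eqref{eq:dom} gives
\begin{equation}\label{eq:close}
\Eb\big[(1+\gamma)\,|\chi^l(Y,\xi)-\chi^{l-1}(Y,\xi')|^2\big]\le C\mathsf e .
\end{equation}
The two martingales \eqref{eq:mart} have increments that are sums of conditionally independent pairs. So under either $\mathbb P$ or $\Pb$,
\begin{equation}\label{eq:orth}
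\E\big|(M_p-\check M_0)-(M_p'-\check M_0')\big|^2\le\frac1N\sum_\zeta\E|\zeta-\zeta'|^2,
\end{equation}
where $\zeta$ runs over the summands with $i=1$ in $M_1,\check M_1,\dots,M_p$.

\begin{lem}\label{lem:close}
The pairs $(\xi^1_p,\xi'^1_p)$ for $p<T$, and $(\check\xi^1_p,\check\xi'^1_p)$ for $p<T-1$, are close.
\end{lem}

\begin{proof}
We argue by induction along the steps of the algorithm. At the start, $\xi^1_0=\xi'^1_0$. If $\check\xi_p^1=\check\xi'^1_p$, the maximal coupling of the endpoints gives $\xi^1_{p+1}=\xi'^1_{p+1}$. So closeness passes through step 1, on integrating $f$ over the new variable.

Suppose that all pairs up to $(\xi^1_p,\xi_p'^1)$ are close. Let $k\le p+1$, and apply \eqref{eq:orth} with the terminal function $\phi_k=1$. Replacing each $\Gamma$ by the corresponding $\gamma$ changes a summand by $\bO(N^{-1/2})$ and makes it regular. By \eqref{eq:close},
\begin{equation}\label{eq:Gam}
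\|\Gamma_k-\Gamma'_k\|_2\le C\big\{\Delta^{1/2}+(\mathsf e/N)^{1/2}\big\}\le C\mathsf e .
\end{equation}
By maximal resampling and exchangeability,
\[
\Eb\big[f(Y,\check\xi^1_p)1_{\{\check\xi_p^1\ne\check\xi'^1_p\}}\big]\le\Eb\big[Nw_1f(Y,\xi^1_p)1_{\{\xi_p^1\ne\xi'^1_p\}}\big]+\Eb\big[N|w_1-w'_1|f(Y,\xi^1_p)1_{\{\xi_p^1=\xi'^1_p\}}\big].
\]
In the first term, $Nw_1=G_p^1\Gamma_p/\Gamma_{p+1}=G^1_p\gamma_p/\gamma_{p+1}+\bO(N^{-1/2})$. The main part contributes at most $C\mathsf e\|f\|_{2r}$, by the induction hypothesis. By Cauchy--Schwarz, the remainder contributes at most $C(\mathsf e/N)^{1/2}\|f\|_{2r}\le C\mathsf e\|f\|_{2r}$.

In the second term, $(G^1_p-G'^1_p)1_{\{\xi_p^1=\xi'^1_p\}}=\bO(\Delta^{1/2})$. Together with \eqref{eq:Gam}, this bounds the $L^{4/3}$ norm of $N|w_1-w_1'|1_{\{\xi_p^1=\xi'^1_p\}}$ by $C\mathsf e$. By H\"older's inequality and \eqref{eq:dom}, the term is at most $C\mathsf e\|f\|_8$. The coarse level is treated symmetrically.
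\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Apply \eqref{eq:orth} to the martingale in \eqref{eq:lin}. In each summand, replace $\Gamma_k$ by $\gamma_k$ and $\widehat F_k$ by $\mathsf F_k$. By Lemmas \ref{lem:mart} and \ref{lem:F}, this changes it by at most $CN^{-1/2}$ in $L^2(\mathbb P)$. The result is a regular function of some $\xi_p^1$ or $\check\xi^1_p$. Lemma \ref{lem:close} and \eqref{eq:close} then give
\[
\E|M_T-M_T'|^2\le C\mathsf e/N=C\big(\Delta^{1/2}/N+1/N^2\big).
\]
With \eqref{eq:lin}, this bounds $\V_{l,N}$.

In $\widehat S_{ML}-S^L$, the martingale terms of the different runs are centred and independent given $Y$. Their second moments therefore add, and that of the base level is at most $C/N_{l_*-1}$. The remainders sum to $\bO(\sum_l1/N_l)$. Finally, \eqref{eq:bias} bounds $S^L-S$.
\end{proof}

\section{Bounds for the Cost}\label{app:cost}

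\subsection{Technical Results}

The following lemma, in the spirit of \cite{cc}, shows that fine levels cannot be omitted.

\begin{lem}\label{lem:data}
Assume (H3). There is a $c>0$ such that $\E|\widehat S-S|^2\ge c\Delta_L^2$ for every $L$ and every randomized estimator $\widehat S$ that uses $Y$ only on the grid of level $L$.
\end{lem}

\begin{proof}
By Jensen's inequality we may take $\widehat S$ to be a function of the grid values. Since the grids are nested, it suffices to treat large $L$. In the filter case, read $\dot h$ as zero.

We have $S=\Eb[\lambda Z|\Y]/\gamma$, and all the variables involved are tame. By the quotient rule \cite[Chapter 1]{nualart}, $S$ has a square integrable Malliavin derivative with respect to $Y$, namely
\[
\mathsf D_tS=\gamma^{-1}\,\Eb\big[Z\{(\lambda-S)h(X_t)+\dot h(X_t)\}\,\big|\,\Y\big].
\]
Let $\Xi$ be a bounded function of $Y$ at finitely many dyadic times, and put $m(t)=\Eb[\Xi\,\mathsf D_tS]$. This is a sum of terms $\Eb[Ug(X_t)]$, with $U\in L^2$ and $g\in C_b^2$. Apply It\^o's formula to $g(X_t)$, and the martingale representation of $U$ with respect to $V^1$ given $Y$. It follows that $m$ is absolutely continuous.

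Suppose that $m$ were constant for every $\Xi$. Then $\mathsf D_tS=\mathsf D_0S=\dot h(0)$, and the Clark--Ocone formula would make $S$ affine in $Y_T$. So we can fix $\Xi$ with $m$ not constant.

Let $e_L$ be $m$ minus its averages over the cells of level $L$. For each coordinate of $m$,
\[
\Delta_L^{-1}\int_0^T|e_L|dt\to\frac14\int_0^T|m'|dt .
\]
This is clear for $C^1$ functions. It extends by density, because the left side is at most $\int_0^T|m'|dt$. Hence $\|e_L\|_{L^2[0,T]}\ge c\Delta_L$ for large $L$.

Under $\Pb$, the variable $\int e_L^*dY$ is centred and independent of the grid values. For large $L$, both $\Xi$ and $\widehat S$ are functions of those values. Gaussian integration by parts and Cauchy--Schwarz give
\[
\|e_L\|_{L^2[0,T]}^2=\Eb\Big[\Xi\,(S-\widehat S)\int_0^Te_L^*dY\Big]\le\big(\E|S-\widehat S|^2\big)^{1/2}\,\Big\|\Xi\gamma^{-1/2}\int_0^Te_L^*dY\Big\|_2 .
\]
The last norm is at most $C\|e_L\|_{L^2[0,T]}$, and the claim follows.
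\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}

\begin{proof}
Suppose that the MSE is at most $\epsilon^2$, and let $\mathcal C$ be the cost. By Lemma \ref{lem:data}, $L\ge l_\epsilon$ for an integer $l_\epsilon$ with $\Delta_{l_\epsilon}\asymp\epsilon$. Since the runs are independent given $Y$,
\[
\E[\Var(\widehat S^{l_*-1}|\Y)]+\sum_{l=l_*}^L\V_{l,N_l}\le\epsilon^2 .
\]
If $l_*-1\ge l_\circ$, Theorem \ref{thm:lower}(iii) therefore gives
\begin{equation}\label{eq:base}
N_{l_*-1}\ge c\epsilon^{-2}.
\end{equation}

(i) If $l_*>L/2$, then \eqref{eq:base} gives $\mathcal C\ge c\epsilon^{-9/2}$. Otherwise, sum over $\max\{l_*,l_\circ\}\le l\le L$. H\"older's inequality and Theorem \ref{thm:lower}(i) give
\[
\frac L2\le\sum_l\Big(\frac{N_l^2}{\Delta_l}\Big)^{1/3}\Big(\frac{\Delta_l^{1/2}}{N_l}\Big)^{2/3}\le\mathcal C^{1/3}(C\epsilon^2)^{2/3}.
\]
Hence $\mathcal C\ge c\epsilon^{-4}|\log\epsilon|^3$.

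For the upper bound take $l_*=1$, $\Delta_L\asymp\epsilon^2$ and $N_l=\lceil L\epsilon^{-2}\Delta_l^{1/2}\rceil$ for $0\le l\le L$. Then $\sum_l\Delta_l^{1/2}/N_l\le2\epsilon^2$ and $\sum_l1/N_l\le C\epsilon$. Theorem \ref{thm:upper} gives an MSE of at most $C\epsilon^2$, at a cost of at most $CL^3\epsilon^{-4}$. Rescaling $\epsilon$ completes this part.

(ii) If $l_*>l_\epsilon$, then \eqref{eq:base} gives $\mathcal C\ge c\epsilon^{-5}$. Otherwise, Theorem \ref{thm:lower}(ii) at $l=l_\epsilon$ gives $N_l\ge c\min\{\epsilon^{-2},\Delta_l\epsilon^{-4}\}\ge c\epsilon^{-2}$. That level alone costs at least $c\epsilon^{-5}$.

(iii) If $l_*>l_\epsilon$, then \eqref{eq:base} gives $\mathcal C\ge c\epsilon^{-3}$. Otherwise, Theorem \ref{thm:lower}(i) at $l=l_\epsilon$ gives $N_l\ge c\epsilon^{-3/2}$. That level alone costs at least $c\epsilon^{-5/2}$.
\end{proof}

\end{document}
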